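# Understanding the Robustness of Multi-modal Contrastive Learning Beyond the Linearized Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot classifiers trained by multi-modal contrastive learning (MMCL) hold up well under distribution shift. Xue et al. (2024) explained this in two data models, using a linearization of the CLIP loss. We analyze the softmax CLIP loss itself, whose infinitely regularized limit gives their classifier, and strengthen their guarantees in both models.

In the first model, the softmax loss beats their accuracy on a half-line of regularization levels and is Bayes-optimal at its endpoint. In the second, they need the number of classes to exceed the squared strength of the spurious features. We find the exact condition for perfect accuracy under weak regularization. It does not involve the number of classes, and it holds for all sufficiently strong spurious features. Finally, for the text-to-image half of the loss, their threshold on caption richness disappears. Every near-minimizer is perfectly robust at any masking rate in $(0,1)$, and polynomially many samples suffice when captions are short.

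## 1 Introduction

A classifier that relies on a feature correlated with the label only in training fails when the correlation changes. The zero-shot classifiers of CLIP (Radford et al., 2021) suffer less from this than those produced by supervised learning (SL). Xue et al. (2024) traced the difference to two mechanisms, *intra-class contrasting* and *inter-class feature sharing*, and proved a robustness theorem for each.

Their analysis replaces the softmax by a linear function. The learned similarity is then the image-text cross-covariance, which retains every spurious correlation in the training data. Their mechanisms dilute this correlation without removing it. Since their bounds are exact for the linearized loss, a stronger theorem has to go beyond the linearization.

We keep their data models, encoders, penalty and prompts, and restore the softmax. The table summarizes the outcome. In Data Model 2 there are $2m$ classes, $\alpha$ is the strength of spurious features, $\beta$ is the strength of shared features, and $\pi$ is the probability that a caption mentions a detail. The last three rows give conditions for 100% accuracy under shift, at fixed $\beta$.

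| Setting | Linearized loss | Softmax loss, suitably regularized |
|---|---|---|
| Model 1, unit core variance | 81.2% overall, 69.1% on the minority | 84.1% on every group, which is optimal (Theorem 4.2) |
| Model 2, full captions | $m\gtrsim\alpha^2$ | any $m\ge2$, if $\beta\le0.56$ or $\alpha$ is large (exact condition in Theorem 4.4) |
| Model 2, $\pi\le1/2$ | $\pi m\gtrsim\alpha^2$ | $\pi m\gtrsim1$ (Theorem 5.2) |
| Model 2, $0<\pi<1$, text-to-image loss | $\pi m\gtrsim\alpha^2$ | no condition (Theorem 5.3) |

## 2 Related Works

**Distribution shift.** The first data model comes from Sagawa et al. (2020), who showed that overparameterized SL fails on it. The second model, the caption masks and the zero-shot framework are due to Xue et al. (2024), the work closest to ours. Wang et al. (2024) used the same linearization to show that a large spurious feature defeats zero-shot classification in a variant of the first model. Kaushik et al. (2020) used minimally different examples to remove spurious cues in SL, an idea related to Theorem 4.6.

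**Multi-modal contrastive learning.** Nakada et al. (2023) solved the linearized loss by an SVD. Nguyen et al. (2026) carried conclusions about concept hierarchies from a linear loss to the softmax loss under large regularization. Our improvements arise away from that limit. Baptista et al. (2025) view the softmax loss as fitting two conditional distributions and solve the Gaussian case. We use this view, and the density-ratio optimum of van den Oord et al. (2018), in Theorem 5.3. Chen et al. (2024) and Mehta and Harchaoui (2025) give general zero-shot guarantees, and Huang et al. (2024) compare multi-modal and single-modal training in a signal-noise model. We know of no earlier analysis of the softmax loss in the two models studied here.

**Margins and hard negatives.** Weak regularization leads to maximum-margin solutions (Rosset et al., 2003), and Lemma A.2 adapts that argument. Wang and Liu (2021) pointed out that the contrastive softmax concentrates on hard negatives.

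## 3 A Framework for Comparing the Softmax and Linearized Losses

### 3.1 Modeling Multimodal Data

Each example has a label $y$ and a feature vector $z\in\mathbb R^l$. Its image and caption are
$$x_I=D_Iz+\xi_I,\qquad x_T=D_Tw+\xi_T ,$$
where $w$ is the part of $z$ that the caption mentions. Until Section 5, $w=z$. For $M\in\{I,T\}$, the matrix $D_M\in\mathbb R^{d_M\times l}$ has orthonormal columns, and $\xi_M\sim\mathcal N(0,\sigma_{\xi,M}^2I/d_M)$ is independent noise. Training uses a distribution $\mathscr P^{Tr}$ and testing uses the true distribution $\mathscr P^\star$.

### 3.2 MMCL with the Softmax Loss

**Encoders and loss.** Linear encoders $W_I,W_T$ map into $\mathbb R^p$, with $p\ge l$. The similarity is $s(x_I,x_T)=x_I^\top Ax_T$, where $A=W_I^\top W_T$. Define
$$L_{T\to I}=\mathbb E\Big[\log\mathbb E_{x_I'}e^{s(x_I',x_T)}-s(x_I,x_T)\Big],\qquad L_{I\to T}=\mathbb E\Big[\log\mathbb E_{x_T'}e^{s(x_I,x_T')}-s(x_I,x_T)\Big].$$
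The outer expectation is over training pairs, and a primed input is an independent draw from its marginal. On $n$ pairs, $L=\frac12(L_{T\to I}+L_{I\to T})$ is the full-batch CLIP loss minus $\log n$. We write $A_\rho$ for a minimizer, over encoders, of
$$F_\rho(A)=L(A)+\tfrac\rho2\|A\|_F^2 .$$
Adding a temperature only rescales $\rho$.

**Robustness evaluation.** The prompt of class $y$ is $D_T\mathbb E_{\mathscr P^\star}[z\mid y]$. An image is assigned to the most similar prompt. Accuracy always refers to $\mathscr P^\star$.

**Relation to the linearized loss.** As a function of $A$, $F_\rho$ is $\rho$-strongly convex. When the rank constraint is inactive,
$$\rho A_\rho=-\nabla L(A_\rho)\longrightarrow-\nabla L(0)=\operatorname{Cov}(x_I,x_T)\qquad(\rho\to\infty).$$
Up to a positive factor, the limit is the minimizer of the linearized loss.

## 4 The Two Mechanisms under the Softmax Loss

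### 4.1 Optimal Robustness via Intra-class Contrasting

**Definition 4.1 (Data Model 1).** The label $y$ is uniform on $\{\pm1\}$, and $\tilde y\in\{\pm1\}$ is a spurious attribute. Given these, $z_{\rm core}\sim\mathcal N(y,\sigma^2)$ and $z_{\rm spu}\sim\mathcal N(\tilde y,\sigma_{\rm spu}^2)$ are independent. In training, $\tilde y=y$ with probability $p_{\rm spu}$. Under $\mathscr P^\star$, $\tilde y$ is uniform and independent of $y$.

We use the regime of Xue et al. There are $n\to\infty$ i.i.d. pairs, $\sigma\ge1$ is fixed, and
$$\sigma_{\rm spu}=O(1/\sqrt{\log n}),\quad p_{\rm spu}\to1,\quad d_I,d_T=\Omega(n),\quad \sigma_{\xi,I},\sigma_{\xi,T}=O(\log n).$$
The classifier $\operatorname{sign}(z_{\rm core}+rz_{\rm spu})$ has limiting accuracies
$$\Phi\Big(\frac{1+r}\sigma\Big)\ \text{ on }\{\tilde y=y\},\qquad \Phi\Big(\frac{1-r}\sigma\Big)\ \text{ on }\{\tilde y\ne y\},\tag{1}$$
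where $\Phi$ is the standard normal CDF. Their mean and their minimum both decrease strictly in $|r|$. The Bayes accuracy is $\Phi(1/\sigma)$. The bound in Theorem 4.4 of Xue et al. is (1) with $r=r_{\rm lin}:=1/(1+\sigma^2)$. The following theorem is proved in Appendix B.

**Theorem 4.2.** There is $\rho^*\in(0,\infty)$, depending only on $\sigma$, with the following property. Fix $\rho\ge\rho^*$, or fix a sufficiently small $\rho>0$. Then the group accuracies of $A_\rho$ converge in probability to (1), with a deterministic $r=r(\rho)$, and:

1. $0\le r(\rho)<r_{\rm lin}$ for every $\rho\ge\rho^*$, and $r(\rho)\to r_{\rm lin}$ as $\rho\to\infty$.
2. $r(\rho^*)=0$. Hence $A_{\rho^*}$ is asymptotically Bayes-optimal, with accuracy $\Phi(1/\sigma)$ on every group.
3. $r(\rho)\to-1$ as $\rho\to0$.

For $\sigma=1$, minority accuracy rises from 69.1% to 84.1%. This holds even if $p_{\rm spu}=1$, so that no minority example is ever seen. Part 3 shows that regularization is needed: without enough of it, the softmax overcorrects and gives the spurious feature a negative weight.

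### 4.2 Robustness via Inter-class Feature Sharing, with Few Classes

**Definition 4.3 (Data Model 2).** Let $m\ge2$, $\alpha>0$ and $\beta\in(0,1)$. The class $(k,c)$ is uniform on $[m]\times\{\pm1\}$, and $z=(u,\alpha v)$ with $u,v\in\mathbb R^m$. The core coordinate is $u_k=c$. For $j\ne k$, the entries $u_j,v_j$ are independent and uniform on $\{\pm\beta\}$. In training $v_k=c$, while under $\mathscr P^\star$ it is an independent uniform sign. Inputs are noiseless. Let $\mathcal Z$ be the training support.

Theorem 4.8 of Xue et al. assumes a training set uniform on $\mathcal Z$. It gives 100% accuracy for the linearized loss if
$$1+(m-1)\beta^2>\alpha^2\,\frac{1+\beta}{1-\beta}.\tag{2}$$
If (2) is strictly reversed, that loss has accuracy at most $\frac12+2^{-m}$ (Lemma A.1). Our main theorem replaces (2) by an exact condition free of $m$, and drops uniformity. Put
$$\omega=\frac\beta{1-\beta},\qquad \Delta=\max\Big\{0,\ \min\Big\{\frac{\omega^2-1}2,\ \frac{6\omega^2-3-\alpha^4}{\alpha^4+2\alpha^2+9}\Big\}\Big\}.$$

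**Theorem 4.4.** Let $\alpha\ge1$, and let the training features have any distribution with support $\mathcal Z$. As $\rho\to0$, the score of prompt $(k,c)$ converges, after a common positive rescaling, to
$$c\,\big[(1+\Delta)u_k+\Delta v_k\big].$$
For all sufficiently small $\rho$, the accuracy of $A_\rho$ is 100% if $2\omega\Delta<1$, and at most $\frac12+2^{-m}$ if $2\omega\Delta>1$.

Accuracy is therefore perfect for every $\alpha\ge1$ and $m\ge2$ when $\beta\le0.56$, since then $\omega^3-\omega<1$. The limiting spurious weight is exactly zero if $\beta\le\frac12$ or $\alpha^4\ge6\omega^2-3$. This includes the whole range $(1+\alpha^2)(1-\beta)^2>12$ in which Theorem 4.7 of Xue et al. shows that SL fails.

The next theorem makes the regularization level explicit and independent of $m$.

**Theorem 4.5.** Let the training set be uniform on $\mathcal Z$, let $\alpha\ge1$, and put $\theta=\max\{1,2\omega^2\}$. For every $m\ge2$, the accuracy of $A_\rho$ is 100% if
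$$\big(\alpha(1-\beta)-3\theta\big)\log\big(1+2\beta^4/\rho\big)\ \ge\ 3+3\theta\log(8\alpha^4).$$

For any fixed $\rho$ and $\beta$, this holds once $\alpha$ is large enough, which reverses the role of $\alpha$ in (2). For the example $\alpha=10$, $\beta=1/3$ of Xue et al., condition (2) requires $m\ge1793$. Theorem 4.5 covers every $m\ge2$ and every $\rho\le10^{-6}$.

The improvement comes from pairs of examples that differ in a single feature. One such pair per feature can determine the solution, also outside Data Model 2.

**Theorem 4.6.** Let $\mathcal S\subset\mathbb R^l$ be the feature vectors of a finite, noiseless, fully captioned training set. Suppose there are $\delta_i>0$ such that, in the norm $\|z\|_\delta^2=\sum_iz_i^2/\delta_i^2$, all points of $\mathcal S$ have equal length and distinct points are at distance at least 1. Suppose also that, for each $i$, two points of $\mathcal S$ differ by exactly $\delta_ie_i$. Then $A_\rho$ converges in direction to $D_I\operatorname{diag}(\delta_i^{-2})D_T^\top$ as $\rho\to0$.

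In particular, take Data Model 2 with $\beta\le\frac12$. Suppose $\mathcal S\subseteq\mathcal Z$ contains, for each coordinate, two vectors that differ only in that coordinate. Then the accuracy is 100% for all sufficiently small $\rho$.

Thus $4m$ suitable examples can replace all $2m4^{m-1}$ elements of $\mathcal Z$. Appendix C proves these three theorems.

## 5 Understanding How Rich the Captions Must Be

**Definition 5.1 (Feature masking).** In Data Model 2, the caption $w$ of an example of class $(k,c)$ keeps the coordinate $u_k$. Every other coordinate is kept independently with probability $\pi$, and is otherwise set to zero.

By Theorem 5.4 of Xue et al., the linearized population loss is robust above the threshold
$$\tilde\pi=\frac{(1+\beta)\alpha^2-1+\beta}{(1-\beta)\beta^2(m-1)}$$
and fails below it. The softmax removes the factor $\alpha^2$.

**Theorem 5.2.** Let $\alpha\ge1$, $\pi\in(0,1]$ and $\rho>0$. Put $\nu=\pi(m-1)\beta^2$ and $\tilde\rho=\rho m/(\nu\beta^2)$. The population minimizer $A_\rho$ has 100% accuracy if
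$$\nu\ \ge\ 20\,\frac{1+\beta}{1-\beta}\cdot\frac{1+\tilde\rho}{1-\pi+\tilde\rho/\alpha^2}.$$

As $\rho\to\infty$, the last fraction tends to $\alpha^2$, as for the linearized loss. For $\tilde\rho\le1$ and $\pi\le\frac12$, it is at most 4 for every $\alpha$.

For the text-to-image half of the loss there is no threshold, and no penalty is needed.

**Theorem 5.3.** Let $m\ge2$, $\alpha>0$ and $\beta,\pi\in(0,1)$ be arbitrary.

(a) Put $Q=m/(\pi\beta(1-\pi)^m)$. There is an absolute constant $C$ such that, given $n\ge Q^C/\delta^2$ i.i.d. training pairs, the following holds with probability at least $1-\delta$. The empirical loss $L_{T\to I}$ is bounded below, and **every** $A$ with $L_{T\to I}(A)\le\inf L_{T\to I}+Q^{-C}$ has 100% accuracy.

(b) Let the training features have any distribution with support $\mathcal Z$. There is $\varepsilon>0$, independent of $\alpha$, such that every $\varepsilon$-minimizer of the population loss $L_{T\to I}$ has 100% accuracy. The same holds for the symmetric loss $L$ if a freely learned caption offset $\phi(x_T)$ is added to the similarity in training and omitted at test time.

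For $\pi=1/m$, the sample size in (a) is polynomial in $m/\beta$ and independent of $\alpha$. At this value of $\pi$, the linearized loss fails for every $\alpha\ge1$ even with infinite data. A larger known $\pi$ can be reduced to $1/m$ by deleting caption details at random.

The reason for the theorem is that images matching the same partial caption must receive nearly equal scores. A mentioned feature therefore cannot interact with an unmentioned one. Appendix D proves both theorems.

## 6 Conclusion

The accuracy gap in Data Model 1 and the need for many classes in Data Model 2 come from linearizing the loss. The softmax can remove both, and its text-to-image half removes the threshold on caption richness.

Our results concern minimizers with linear, unnormalized encoders. Bayes optimality in Model 1 requires tuning $\rho$. In Model 2, a polynomial bound for random samples is proved only for the text-to-image loss, and we do not claim that Theorems 4.5 and 5.2 are tight.

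## A Preliminaries

### A.1 Minimizers in Data Model 2

With noiseless inputs, $L$ depends only on $B=D_I^\top AD_T$. Hence the unconstrained minimizer of $F_\rho$ has the form $D_IB_\rho D_T^\top$. Its rank is at most $l\le p$, so it equals $A_\rho$.

In Data Model 2 we use *unit coordinates*, in which the last $m$ coordinates of $z$ and $w$ are divided by $\alpha$. The similarity becomes $z^\top Nw$. Block $j$ of an image is $z_j=(u_j,v_j)$, and $w_j=(w_{j1},w_{j2})$ is the corresponding caption block.

The support, the masks and the uniform training law are invariant under signed permutations of the blocks. A unique minimizer of an invariant problem commutes with these maps. An $m\times m$ matrix commuting with all signed permutations is scalar. For such a minimizer, therefore,
$$s(z,w)=\sum_jz_j^\top Mw_j,\qquad M=\begin{pmatrix}a&b'\\b&d\end{pmatrix},\qquad \|A\|_F^2=m\Big(a^2+\frac{b^2+b'^2}{\alpha^2}+\frac{d^2}{\alpha^4}\Big).\tag{3}$$
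With full captions the problem is also invariant under transposition, so $b'=b$.

**Lemma A.1.** Suppose (3) holds with $a>0$. The accuracy is 100% if $|b|/a<\frac{1-\beta}{1+\beta}$. It is at most $\frac12+2^{-m}$ if the inequality is strictly reversed. Both conclusions persist under small perturbations of $N$.

*Proof.* Prompt $(j,c)$ scores $c(au_j+bv_j)$. The true prompt scores at least $a-|b|$, the opposite prompt has the negative of that score, and all others score at most $\beta(a+|b|)$. This gives the first claim.

On half of the test images the true score equals $a-|b|$. Independently, some rival scores $\beta(a+|b|)$ with probability at least $1-2^{1-m}$. This gives the second claim. Only finitely many strict inequalities were used. ∎

The cross-covariance has $b/a=\alpha^2/(1+\pi(m-1)\beta^2)$, which recovers (2) and $\tilde\pi$.

### A.2 The Weak Regularization Limit

For noiseless, fully captioned data with finite support $\mathcal S$, define the margin
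$$\gamma(B)=\min_{z\ne z'\in\mathcal S}\min\{z^\top B(z-z'),\ (z-z')^\top Bz\}.$$

**Lemma A.2.** Suppose the convex set $\{\gamma\ge1\}$ is nonempty, and let $\hat B$ be its element of least Frobenius norm. Then $\gamma(B_\rho)\to\infty$ and $B_\rho/\gamma(B_\rho)\to\hat B$ as $\rho\to0$.

*Proof.* Let $P$ be the training law and put $L_0=\mathbb E\log P(z)$. Factor the term $z'=z$ out of each inner expectation. This gives constants $c,C>0$, depending on $P$, such that
$$c\log(1+e^{-\gamma(B)})\le L(B)-L_0\le Ce^{-\gamma(B)}.$$
Comparison with large multiples of $\hat B$ shows that $L(B_\rho)\to L_0$. Hence $\gamma(B_\rho)\to\infty$.

Let $R=\|B_\rho\|_F/\|\hat B\|_F$. The matrices $B_\rho$ and $R\hat B$ have the same penalty, so $L(B_\rho)\le L(R\hat B)$. Therefore $\gamma(B_\rho)\ge R-O(1)$. The matrix $B_\rho/\gamma(B_\rho)$ thus has margin 1 and norm at most $(1+o(1))\|\hat B\|_F$. Its only possible limit point is $\hat B$. ∎

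## B Analysis for Data Model 1

### B.1 The Limiting Problem

Put $S=\sigma^2\ge1$. The training features converge in law to $z=(y+\sigma g,\,y)$, with $g$ standard normal. The log moment generating function of $z$ is $\Lambda(t)=\log\cosh(t_1+t_2)+St_1^2/2$. For $M\in\mathbb R^{2\times2}$, let
$$\ell(M)=-\mathbb Ez^\top Mz+\tfrac12\mathbb E\Lambda(Mz)+\tfrac12\mathbb E\Lambda(M^\top z).$$
The minimizer $M_\rho$ of $\ell+\frac\rho2\|\cdot\|_F^2$ is unique, symmetric and continuous in $\rho$.

For $M=\begin{pmatrix}a&b\\b&d\end{pmatrix}$, put $h=a+b$ and $\mu=a+2b+d$, and let $X\sim\mathcal N(\mu,Sh^2)$. Direct substitution gives
$$\ell(M)=\big[\mathbb E\log\cosh X-\mu\big]+\tfrac S2h^2+\tfrac12(Sa-1)^2-\tfrac12.\tag{4}$$
The bracket is at least $-\log2$, and tends to this value as $\mu\to\infty$. The parameters $\mu,h,a$ vary independently, and $\ell(M_\rho)\to\inf\ell$ as $\rho\to0$. Hence $h\to0$ and $a\to1/S$, so $b/a\to-1$.

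As $\rho\to\infty$, we have $\rho M_\rho\to\mathbb Ezz^\top$. Thus $b$ is eventually positive and $b/a\to1/(1+S)$. Let $\rho^*$ be the largest zero of $\rho\mapsto b$. Then $b\ge0$ on $[\rho^*,\infty)$.

**Lemma B.1.** If $M_\rho$ has $b\ge0$, then $a>(1+S)b$.

*Proof.* Put $\tau=\mathbb E\tanh X$, $\kappa=1-\mathbb E\tanh^2X$ and $\eta=Sh(1+\kappa)/2$. Differentiating (4) and using Gaussian integration by parts gives
$$\rho d=1-\tau,\qquad\rho b=1-\tau-\eta,\qquad\rho a=1-\tau-2\eta+S-S^2a.\tag{5}$$
If $h\le0$, then $a\le0$ and $\eta\le0$, contradicting the third equation. So $h>0$, and therefore $d>b$, $\mu\ge h+2b$ and $\tau>0$. The second equation gives
$$Sh(1+\kappa)\le2(1-\tau),\tag{6}$$
and in particular $Sh<2$.

*Two estimates on $\tau$.* Pairing the values $x$ and $-x$ of $X$ shows that
$$\tau=\mathbb E\big[\tanh|X|\,\tanh\big(\mu|X|/(Sh^2)\big)\big].$$
Since $\mu\ge h$, concavity of $\tanh$ on $[0,\infty)$ yields $1-\kappa\le\max\{1,Sh\}\,\tau$. If $Sh>1$, then (6) gives $2\tau<1-\kappa\le Sh\,\tau<2\tau$, which is impossible. Thus
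$$Sh\le1,\qquad\kappa\ge1-\tau.$$
Next, the derivative of $x\mapsto\mathbb E\tanh(x+\sigma hg)$ is a convolution of two even log-concave functions. It is therefore nonincreasing on $[0,\infty)$, and it equals $\kappa$ at $x=\mu$. Integrating over $[0,\mu]$ gives
$$\tau\ge\mu\kappa\ge\mu(1-\tau).$$

*The contradiction.* Suppose $a\le(1+S)b$. Then $a\le\frac{1+S}{2+S}h$ and $\mu\ge\frac{4+S}{2+S}h$. By (5),
$$0\ge\frac{\rho\,(a-(1+S)b)}S=\tau+\frac{(S-1)h(1+\kappa)}2-Sa\ \ge\ \tau\Big(1-\frac{(S-1)h}2\Big)-\frac{2h}{2+S}.$$
Using $h\le1/S$, we obtain
$$\tau\le\frac{4Sh}{(S+1)(S+2)}.\tag{7}$$
If $\tau\le\frac12$, then $\tau\ge\mu/2\ge\frac{(4+S)h}{2(2+S)}$. This contradicts (7), because $(S+4)(S+1)>8S$. If $\tau>\frac12$, then (6) gives $Sh\le\frac{2(1-\tau)}{2-\tau}<\frac23$. Now (7) gives $\tau<\frac49$, again a contradiction. ∎

So $r(\rho)=b/a$ has the three properties in Theorem 4.2, and $a>0$ in the stated ranges of $\rho$.

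### B.2 Finite Samples and High-dimensional Noise

Fix $\rho$ and put $A_0=D_IM_\rho D_T^\top$. This matrix is realizable by encoders, so $F_\rho(A_\rho)\le F_\rho(A_0)$. Strong convexity then gives
$$\|A_\rho-A_0\|_F\le\tfrac2\rho\|\nabla F_\rho(A_0)\|_F.\tag{8}$$
We show that this gradient tends to zero in probability.

Let $\tilde x_i=D_I^\top x_{I,i}$ and $\tilde w_i=D_T^\top x_{T,i}$. These pairs are i.i.d. and converge in law to $(z,z)$. For some $c>0$, both $\mathbb Ee^{c\|\tilde x_i\|^2}$ and $\mathbb Ee^{c\|\tilde w_i\|^2}$ are bounded uniformly in $n$.

**The feature block.** Let $\hat\Lambda(t)=\log\frac1n\sum_je^{t\cdot\tilde w_j}$. By the weak law of large numbers and convexity, $\hat\Lambda\to\Lambda$ in probability, uniformly on compact sets. The AM–GM and Jensen inequalities give, for all $t$,
$$|\hat\Lambda(t)|\le\frac{\|t\|^2}{4c}+\log\frac1n\sum_je^{c\|\tilde w_j\|^2}=\frac{\|t\|^2}{4c}+O_P(1).$$
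Truncate at $\|\tilde x_i\|\le R$ and let $R\to\infty$. This shows that $\frac1n\sum_i\hat\Lambda(M^\top\tilde x_i)\to\mathbb E\Lambda(M^\top z)$. The other half of the loss is treated identically, so $L(D_IMD_T^\top)\to\ell(M)$ in probability for each $M$.

Partial derivatives of a convex function lie between difference quotients, so the gradients converge too. Hence $D_I^\top\nabla F_\rho(A_0)D_T\to0$.

**The other blocks.** Let $U$ and $V$ be the row-wise and column-wise softmax of $s_{ij}=\tilde x_i^\top M_\rho\tilde w_j$. Then
$$\nabla L(A_0)=\sum_{i,j}K_{ij}x_{I,i}x_{T,j}^\top,\qquad K=\frac1n\Big(\frac{U+V}2-I\Big),\qquad\sum_{i,j}|K_{ij}|\le2.$$
Let $\zeta$ be the largest row or column sum of $(|K_{ij}|)$.

With high probability, all $\tilde x_i$ and $\tilde w_j$ have norm $O(\sqrt{\log n})$. Choose $c_1>0$ so small that $\|\tilde x_i\|\le c_1\sqrt{\log n}$ then implies $|s_{ij}|\le\frac14\log n$ for all $j$. Such rows have $U_{ij}\le n^{-1/2}$. By Markov's inequality, there are $O_P(n^{1-cc_1^2})$ other rows. The same argument applies to the columns of $V$. So $\zeta=O_P(n^{-c_2})$ for some $c_2>0$.

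The input components orthogonal to $D_I$ and $D_T$ are independent centered Gaussians. They are independent of all $\tilde x_i,\tilde w_j$, and their expected squared norms are $O(\log^2n)$. Condition on all $\tilde x_i,\tilde w_j$. The noise–noise block of the gradient has expected squared norm at most
$$O(\log^4n)\,\|K\|_F^2=O(\zeta\log^4n).$$
The feature–noise block has expected squared norm at most
$$O(\log^2n)\sum_j\Big\|\sum_iK_{ij}\tilde x_i\Big\|^2=O(\zeta\log^3n),$$
and the noise–feature block is symmetric to it. All three bounds tend to zero.

**Zero-shot classification.** By (8), $\|A_\rho-A_0\|_F\to0$ in probability. The prompts are $\pm D_Te_1$, and $\sigma_{\xi,I}^2/d_I\to0$. The prediction is therefore the sign of $az_{\rm core}+bz_{\rm spu}+o_P(1)$. Since $a>0$, the limiting score has no atom at zero, and (1) follows. This proves Theorem 4.2. ∎

## C Analysis for Data Model 2

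### C.1 Proof of Theorem 4.4

The matrix $\hat B$ of Lemma A.2 depends only on $\mathcal Z$, so it has the form (3) with $b'=b$. Put $\kappa=1/(2\beta^2)$ and $\mu=a+2b+d$. We claim that a matrix of this form has margin at least 1 if and only if
$$a-|b|\ge\kappa,\qquad d-|b|\ge\kappa,\qquad(1-\beta)^2\mu\ge1.\tag{9}$$
In particular, Lemma A.2 applies.

*Necessity.* Flipping one background entry gives the margins $2\beta^2(a\pm b)$ and $2\beta^2(d\pm b)$. Exchanging a class block $(1,1)$ with a background block $(\beta,\beta)$ gives the margin $(1-\beta)^2\mu$.

*Sufficiency.* Under (9), for each $\varsigma\in\{\pm1\}^2$, the vector $M\varsigma$ has the signs of $\varsigma$ and entries of modulus at least $\kappa$. Hence $\varsigma^\top M(\varsigma-\varsigma')\ge2\kappa$ for every sign vector $\varsigma'\ne\varsigma$.

Consider the margin $\sum_jz_j^\top M(z_j-z_j')$. A block where $z$ and $z'$ have equal magnitudes contributes 0 if they agree there, and at least $2\beta^2\kappa=1$ otherwise. This settles the case where the class indices $k,k'$ are equal.

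If $k\ne k'$, block $k$ contributes at least $(1-\beta)\mu$. Write $z_{k'}=\beta\varsigma$ and $q=|\varsigma^\top M\mathbf 1|$. Then $q\le\varsigma^\top M\varsigma$ and $q\le\mu$. So block $k'$ contributes at least $(\beta^2-\beta)q\ge-\beta(1-\beta)\mu$. The total is at least $(1-\beta)^2\mu\ge1$, which proves the claim.

*The quadratic program.* Divide $M$ by $\kappa$ and put $t=\alpha^2\ge1$. Replacing $b$ by $|b|$ preserves feasibility and the norm, so the optimum has $b\ge0$. We must minimize $a^2+2b^2/t+d^2/t^2$ subject to
$$b\ge0,\qquad a\ge1+b,\qquad d\ge1+b,\qquad a+2b+d\ge2\omega^2.$$
With multipliers $\lambda_0,\dots,\lambda_3\ge0$ in this order, the KKT conditions read
$$2a=\lambda_1+\lambda_3,\qquad 2d/t^2=\lambda_2+\lambda_3,\qquad 4b/t=\lambda_0-\lambda_1-\lambda_2+2\lambda_3.$$
Suppose $a>1+b$. Then $\lambda_1=0$, so $d\ge t^2a>1+b$. This forces $\lambda_2=0$ and hence $b\ge ta$, a contradiction.

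Thus $a=1+b$ and $d=\max\{1+b,\ 2\omega^2-1-3b\}$. For nonnegative $b\ge(\omega^2-1)/2$, the objective increases with $b$. Below that point it is a convex quadratic with vertex
$$b=\frac{6\omega^2-3-t^2}{t^2+2t+9}.$$
Hence $b=\Delta$ and $a=1+\Delta$. Finally, $\frac\Delta{1+\Delta}<\frac{1-\beta}{1+\beta}$ is equivalent to $2\omega\Delta<1$, and likewise for the reverse inequalities. Lemmas A.1 and A.2 finish the proof. ∎

### C.2 Proof of Theorem 4.5

Write $(\bar a,\bar b,\bar d)=2\beta^2(a,b,d)$ and $H(x)=\log(1+e^{-x})$. Put $r=\rho m/(4\beta^4(m-1))$, so that $1/r\ge2\beta^4/\rho$. After adding the constant $\log|\mathcal Z|$ to the loss,
$$L=\mathbb E\log\sum_{z'}e^{s(z,z')-s(z,z)},\qquad \frac{F_\rho}{m-1}=\frac L{m-1}+\frac r2\Big(\bar a^2+\frac{2\bar b^2}{\alpha^2}+\frac{\bar d^2}{\alpha^4}\Big).$$

*Lower bound.* Let $\epsilon_j=\operatorname{sign}(u_jv_j)$. The vectors $z'$ in the class of $z$ contribute
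$$Z=\prod_{j\ne k}(1+e^{-\bar a-\epsilon_j\bar b})(1+e^{-\bar d-\epsilon_j\bar b})$$
to the inner sum. By Jensen's inequality, $L\ge(m-1)H(\bar a)$.

*Upper bound when $b=0$ and $a,d\ge0$.* Class $(k,-c)$ contributes $Ze^{-2(a+d)}$. For a class with index $k'\ne k$, summing over block $k$ gives at most
$$e^{-(1-\beta)(a+d)}(1+e^{-\bar a})(1+e^{-\bar d}),$$
and block $k'$ gives at most $e^{\beta(1-\beta)(a+d)}$. So each of the $2m-1\le3(m-1)$ other classes contributes at most $Ze^{-(1-\beta)^2(a+d)}\le Ze^{-\bar d/\theta}$. Since also $H(\bar d)\le e^{-\bar d/\theta}$,
$$L\le(m-1)\big(H(\bar a)+4e^{-\bar d/\theta}\big).$$

*Comparison.* Let $x_0$ minimize the $r$-strongly convex function $H(x)+rx^2/2$, and put $J=\log(8\alpha^4(1+1/r))$. Apply the lower bound at the minimizer of $F_\rho$, and the upper bound at $(\bar a,\bar b,\bar d)=(x_0,0,\theta J)$. Since $4e^{-J}\le r/(2\alpha^4)$, the minimizer satisfies
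$$(\bar a-x_0)^2+\frac{2\bar b^2}{\alpha^2}\le\frac{1+\theta^2J^2}{\alpha^4}.$$
Now use Cauchy–Schwarz and $(1-\beta)^2+(1+\beta)^2\alpha^2/2\le2\alpha^2$ to get
$$(1-\beta)|\bar a-x_0|+(1+\beta)|\bar b|\le\sqrt2\,(1+\theta J)/\alpha.$$

The point $x_0$ solves $1/r=x_0(1+e^{x_0})$, and the right side is at most $e^{2x_0}-1$. So $x_0\ge\frac12\log(1+1/r)$. The hypothesis of the theorem then gives $(1-\beta)x_0\ge\frac32(1+\theta J)/\alpha$. Hence $(1-\beta)\bar a>(1+\beta)|\bar b|$, and Lemma A.1 applies. ∎

### C.3 Proof of Theorem 4.6

Work in the original feature coordinates, and let $B_0=\operatorname{diag}(2/\delta_i^2)$. Because lengths are equal,
$$z^\top B_0(z-z')=\|z-z'\|_\delta^2\ge1\qquad(z\ne z').$$
So $\gamma(B_0)\ge1$.

Conversely, let $\gamma(B)\ge1$ and $z-z'=\delta_ie_i$. Adding $z^\top B(z-z')\ge1$ to $z'^\top B(z'-z)\ge1$ gives $B_{ii}\ge2/\delta_i^2$. Thus $B_0$ has the least norm, and Lemma A.2 gives the first claim.

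In Data Model 2, take $\delta_i=2\beta$ on core coordinates and $\delta_i=2\alpha\beta$ on spurious ones. All lengths are equal. Distinct vectors with the same class index differ in a sign, so their distance is at least 1. Vectors with different class indices have squared distance at least $(1-\beta)^2/\beta^2\ge1$. Two vectors that differ only in coordinate $i$ differ by $\pm\delta_ie_i$. The limit has the form (3) with $b=0$, so Lemma A.1 applies. ∎

## D Analysis with Feature Masking

### D.1 Proof of Theorem 5.2

The minimizer has the form (3). In this proof a bar denotes multiplication by $\beta^2$. Stationarity in the first column of $M$ reads
$$\rho m\binom a{b/\alpha^2}=\binom{1+\nu}1-\frac12\mathbb E\sum_jz_jw'_{j1}-\frac12\mathbb E\sum_jz_j'w_{j1}.\tag{10}$$
Here $w'$ is drawn from the softmax given $z$, and $z'$ from the softmax given $w$.

Condition also on the class index $k'$ of the negative example. Its blocks are then independent. For $j\notin\{k,k'\}$,
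$$\mathbb Ew'_{j1}=\beta\pi\,q\big(\beta(au_j+bv_j)\big),\qquad\mathbb Ez_j'=\beta\tanh(\beta Mw_j),$$
where $\tanh$ acts entrywise and $q(x)=\sinh x/(1-\pi+\pi\cosh x)$. The function $q$ is odd, and $0<q'(x)\le\cosh x$.

Use these formulas for every $j\ne k$, and omit block $k$. In each sum in (10), this adds or removes at most three terms, whose entries lie in $[-1,1]$. Dividing by $\nu$ gives
$$\tilde\rho\,\bar a+\Gamma_a=1+R_a/\nu,\qquad\tilde\rho\,\bar b/\alpha^2+\Gamma_b=R_b/\nu,\qquad R_a,R_b\in[-2,4].\tag{11}$$
Here, with a uniform sign $\epsilon$ and an independent $\psi\sim\text{Bernoulli}(\pi)$,
$$\Gamma_a=\tfrac12\mathbb E\big[q(\bar a+\epsilon\bar b)+\tanh(\bar a+\psi\epsilon\bar b')\big],\qquad\Gamma_b=\tfrac12\mathbb E\big[q(\bar b+\epsilon\bar a)+\tanh(\bar b+\psi\epsilon\bar d)\big].$$

If $f$ is odd and increasing, then $\mathbb Ef(x+\epsilon x')$ has the sign of $x$. Keeping only the $\tanh$ term with $\psi=0$ in $\Gamma_b$, we obtain
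$$\frac{1-\pi}2\tanh|\bar b|+\frac{\tilde\rho}{\alpha^2}|\bar b|\le\frac4\nu.$$
Put $\vartheta=\frac{1-\beta}{1+\beta}$. Since $\tanh x\ge0.9\min\{x,\frac12\}$ for $x\ge0$, the hypothesis gives
$$\min\{|\bar b|,\tfrac12\}\le\frac{4\vartheta}{9(1+\tilde\rho)}<\frac12.$$
The same bound therefore holds for $|\bar b|$ itself.

Since $\alpha\ge1$, the hypothesis also gives $\nu\ge20$. By (11), $\tilde\rho\bar a+\Gamma_a\ge0.9$, so $\bar a>0$. If $\bar a\le\frac12$, then $\Gamma_a\le\frac12(\cosh1+1)\bar a\le1.3\bar a$, and so $\bar a\ge0.9/(1.3+\tilde\rho)$. In either case, $\bar a\ge\frac1{2(1+\tilde\rho)}$. Thus $|b|/a\le\frac89\vartheta$, and Lemma A.1 applies. ∎

### D.2 A Deterministic Criterion

Use unit coordinates, with $l=2m$. Let $e_j$ and $f_j$ be the core and spurious basis vectors. For a caption $w$, let $C_w\subseteq\mathcal Z$ consist of the images that agree with $w$ on its nonzero coordinates. All of them belong to one class.

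Let $P$ be any law of pairs $(z,w)$ with $z\in C_w$, for example an empirical law. Define
$$\mu_w=\mathbb E_P[z'\mid z'\in C_w],\qquad\Xi=\mathbb E_P\big[(\mu_w-z)w^\top\big].$$
The diagonal of $\Xi$ is zero, because mentioned coordinates are constant on $C_w$.

Call the captions $e_k$, $e_k+f_k$, $e_k+\beta e_j$ and $e_k+\beta f_j$, for $j\ne k$, *simple*. The *free* coordinates of such a caption are the unmentioned ones outside block $k$. For $\eta\in(0,1]$, call $P$ *$\eta$-regular* if:

- every simple caption has probability at least $\eta$;
- for every simple $w$, the free coordinates have covariance at least $\eta I$ given $z\in C_w$;
- $P(u_j=1,\ u_k=\beta)\ge\eta$ for all $j\ne k$.

**Lemma D.1.** Let $P$ be $\eta$-regular, put $\varepsilon=10^{-6}\eta^3\beta^3/l^4$, and suppose $\|\Xi\|_F\le\varepsilon$. Then $L_{T\to I}$ is bounded below, and each of its $\varepsilon$-minimizers has 100% accuracy.

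*Proof.* **Step 1: decomposition.** Put $L_\infty=\mathbb E\log P(C_w)$ and
$$K_w=\log\mathbb E_{z'}e^{(z'-\mu_w)^\top Nw}-\log P(C_w).$$
Jensen's inequality on $C_w$ gives $K_w\ge0$. Moreover,
$$L_{T\to I}(N)=L_\infty+\mathbb EK_w+\langle N,\Xi\rangle.\tag{12}$$

Let $N_0=\operatorname{diag}(I_m,(1-\beta)I_m)$. The maximizers of $z^\top N_0w$ over $\mathcal Z$ are exactly the elements of $C_w$. Indeed, any other image with the same class index has a wrong sign in a mentioned coordinate. An image with a different class index loses at least $1-\beta$ in block $k$, and gains at most $(2-\beta)\beta(1-\beta)<1-\beta$ elsewhere. Hence $L_{T\to I}(RN_0)\to L_\infty$ as $R\to\infty$, and $\inf L_{T\to I}\le L_\infty$.

**Step 2: off-diagonal entries.** For a simple caption $w$, let $g_w$ be the restriction of $Nw$ to its free coordinates. Put $G=\max_w\|g_w\|$, and let $\xi$ be the largest modulus of an off-diagonal entry of $N$.

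The captions $e_k$ and $e_k+f_k$ bound all entries between different blocks by $2G$, and those in core columns by $G$. The captions $e_k+\beta e_j$ and $e_k+\beta f_j$ then bound the two off-diagonal entries within block $j$ by $2G/\beta$. With $\varepsilon'=2l\varepsilon/\beta$, it follows that
$$\xi\le2G/\beta,\qquad|\langle N,\Xi\rangle|\le l\xi\|\Xi\|_F\le\varepsilon'G.$$

Given $z'\in C_w$, the variable $X=(z'-\mu_w)^\top Nw$ is centered. It satisfies $\mathbb EX^2\ge\eta\|g_w\|^2$ and $|X|\le2\sqrt l\,\|g_w\|$. Hence $\mathbb E|X|\ge\eta\|g_w\|/(2\sqrt l)$. From $e^x\ge1+x+x_+^2/2$ we get
$$\mathbb Ee^X\ge1+\frac{(\mathbb E|X|)^2}8\ge1+\frac{\eta^2\|g_w\|^2}{32\,l}.$$
For $\|g_w\|\le1$, this gives $K_w\ge\log\mathbb Ee^X\ge\eta^2\|g_w\|^2/(64l)$. As a function of $g_w$, $\log\mathbb Ee^X$ is convex and vanishes at zero, so it grows at least linearly outside the unit ball. Therefore
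$$\mathbb EK_w\ge\lambda\min\{G,G^2\},\qquad\lambda=\frac{\eta^3}{64\,l}.$$

Since $\varepsilon'/\lambda=1.28\cdot10^{-4}\beta^2/l^2<1$, equation (12) shows that the loss is bounded below. An $\varepsilon$-minimizer satisfies $\mathbb EK_w\le\varepsilon'(1+G)$. This forces $G<1$, and then $G^2\le2\varepsilon'/\lambda$. Consequently,
$$l\xi\le0.1,\qquad\mathbb EK_w\le2\varepsilon'\le\eta^2/100.$$

**Step 3: diagonal entries.** Let $a_k=e_k^\top Ne_k$ and take $w=e_k+\beta e_j$. Let $Y$ be the maximum of $(\mu_w-z')^\top Nw$ over images with $u_j'=1$ and $u_k'=\beta$. These images lie outside $C_w$ and have probability at least $\eta$. Hence
$$\log(1+\eta e^{-Y})\le K_w\le\eta/100,$$
which gives $Y\ge\log50>3.9$. On the other hand,
$$Y\le(1-\beta)(a_k-\beta a_j)+4l\xi.$$
So $a_k-\beta a_j\ge3$ for all $j\ne k$. Combining this with the same inequality for $j$ and $k$ exchanged gives $a_k\ge3$.

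On a test image of class $(k,c)$, the true prompt scores at least $a_k-0.1$. The opposite prompt has a negative score. A prompt with index $j\ne k$ scores at most $\beta a_j+0.1$. The prediction is therefore correct. ∎

### D.3 Proof of Theorem 5.3

**Part (b).** All images in $C_w$ produce the caption $w$ with the same probability. In the population, the law of $z$ given $w$ is therefore $P(\cdot\mid C_w)$, and $\Xi=0$. Full support and $0<\pi<1$ make $P$ $\eta$-regular for some $\eta>0$. In unit coordinates nothing depends on $\alpha$. Lemma D.1 gives the first claim.

Now allow an offset, which does not change $L_{T\to I}$. By Gibbs' inequality, each half of the loss is at least minus the mutual information of $z$ and $w$, and this lower bound equals $L_\infty$. Take
$$N=RN_0,\qquad\phi(w)=-R\max_zz^\top N_0w-\log P(C_w).$$
As $R\to\infty$,
$$e^{z^\top Nw+\phi(w)}\to\frac{\mathbf 1[z\in C_w]}{P(C_w)}=\frac{P(z,w)}{P(z)P(w)},$$
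so both halves tend to $L_\infty$. An $\varepsilon/2$-minimizer of the symmetric loss is thus an $\varepsilon$-minimizer of $L_{T\to I}$.

**Part (a).** Let $P$ be the empirical law. Let $P^0$ be the population law, with conditional means $\mu_w^0$. Under $P^0$:

- each simple caption has probability at least $\pi(1-\pi)^{2m}/(4m)$;
- each simple $w$ has $P^0(C_w)\ge1/(4m)$ and free covariance $\beta^2I$;
- $P^0(u_j=1,\ u_k=\beta)=1/(4m)$.

Put $\eta=\min\{\pi(1-\pi)^{2m}/(8m),\ \beta^2/2\}$, which is at least $Q^{-O(1)}$. Then $P$ is $\eta$-regular once $O(m^4)$ bounded empirical averages are within $Q^{-O(1)}$ of their means. By Chebyshev's inequality, this fails with probability at most $Q^{O(1)}/n$.

It remains to bound
$$\Xi=\frac1n\sum_i(\mu^0_{w_i}-z_i)w_i^\top+\frac1n\sum_i(\mu_{w_i}-\mu_{w_i}^0)w_i^\top,$$
where $i$ now indexes samples. The first sum has independent centered terms, and its expected Frobenius norm is at most $l/\sqrt n$.

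For the second sum, condition on $w_i=w$ and on which sampled images lie in $C_w$. These images, including $z_i$, are i.i.d. from $P^0(\cdot\mid C_w)$. Their number is $1+\text{Bin}(n-1,P^0(C_w))$, whose reciprocal has mean at most $1/(nP^0(C_w))$. Hence
$$\mathbb E\big[\|\mu_w-\mu_w^0\|^2\mid w_i=w\big]\le\frac l{nP^0(C_w)}.$$
A caption that mentions $j$ background coordinates has $P^0(C_w)=2^{-j}/l$. Therefore
$$\mathbb E\,\frac1{P^0(C_w)}=l(1+\pi)^{2m-2}\le l(1-\pi)^{-2m}.$$
Since $\|w\|\le\sqrt l$, we conclude that $\mathbb E\|\Xi\|_F\le Q^{O(1)}/\sqrt n$.

All implied constants are absolute, and $Q\ge2$. By Markov's inequality, for a sufficiently large absolute constant $C$ and $n\ge Q^C/\delta^2$, the hypotheses of Lemma D.1 hold with probability at least $1-\delta$, with $\varepsilon\ge Q^{-C}$. ∎
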